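# Amplitude Sampling at the Nyquist Rate and the Cost of a Finite Clock in Time Encoding of Gaussian Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**—The delta-ramp encoder represents a signal by the instants at which the signal plus a ramp reaches equally spaced levels. Its existing analysis requires this sum to be monotonic and the instants to be known exactly. We remove both requirements for stationary Gaussian bandlimited inputs with bounded spectral density. For every input power, an explicit interpolation series recovers the input, with finite noise gain, when the encoder fires at exactly the Nyquist rate. We then round the instants to a clock of period $\varepsilon$. Assuming also that the spectral density is continuous and positive inside the band, we determine the exponent $\beta$ for which the best decoder has mean-square error $\varepsilon^{\beta+o(1)}$. For the delta-ramp encoder, $\beta=2$ at and above the Nyquist rate and $\beta=0$ below it. For the ideal integrate-and-fire encoder, $\beta$ is given by an explicit equation, and $\beta=2$ always requires strict oversampling. If the spectrum is flat and the bias is at most $\sqrt{2\pi}$ standard deviations, no firing rate gives that encoder the exponent 2.

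## I. Introduction

A sampling theorem should say how many samples are needed, how the signal is rebuilt from them, and how errors propagate. For uniform time sampling, the answers are classical for both deterministic and stationary random signals [1], [2]. The Nyquist rate suffices, the cardinal series rebuilds the signal, and each additional bit of amplitude resolution gains 6 dB. This paper seeks the corresponding answers when amplitudes are fixed and times are measured.

Martínez-Nuevo, Lai, and Oppenheim [3] introduced amplitude sampling and its realization by the delta-ramp encoder. A ramp makes the input monotonic, and the inverse function is sampled uniformly. They showed that this inverse, with its linear part removed, is in general not bandlimited, so that sinc interpolation is only approximate. They also proposed an iterative decoder whose good behavior near the Nyquist rate is supported by simulations. Their analysis assumes exact timing and a ramp steeper than the signal.

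The integrate-and-fire encoder performs the same operation on the integral of the input. The recovery theory of Lazar and Tóth [4], [5] requires the input to be smaller than the bias and every interval between firings to be shorter than the Nyquist period. Similar amplitude and gap conditions underlie later guarantees for crossing encoders and multichannel encoders [6], [7]. Large inputs can be accommodated by an additional folding circuit [8]. Time quantization is studied in [4], [9], [10]. In particular, [10] obtains an error bound of 6 dB per bit for bounded inputs under the gap condition. These guarantees do not cover a stationary Gaussian input, which is unbounded and produces arbitrarily long gaps.

At exactly the Nyquist rate, bounded signals are determined by their crossings with a larger sinusoid [11]. Lagrange interpolation is valid for nodes that stay uniformly closer than a quarter period to a lattice [12], [13]. Chistyakov and Lyubarskii [14] treated independent random perturbations through estimates of the generating function. For independent uniformly distributed nodes, a power law for the small eigenvalues of the sampling matrix was observed numerically in [15]. In a time encoder, however, the nodes are dependent and are functions of the very signal to be recovered.

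In this paper, we prove a sampling theorem for the delta-ramp encoder with Gaussian input that holds at the Nyquist rate and needs no monotonicity. We then find the optimal error exponent under time quantization for both encoders, with converses valid for all decoders. Section II describes the encoders. Section III presents the sampling theorem, and Section IV treats quantized times. The proofs are in the appendices. They borrow the generating-function method from [12], [14], and they use the principle, familiar from discrete extremal polynomials [16], that a function which is small at the nodes but large between them must have a zero near almost every node.

We write $\hat v(\xi)=\int v(t)e^{-2\pi i\xi t}dt$, $a_+=\max(a,0)$, and $z=x+iy$. The letters $C$ and $c$ denote positive constants whose values may change from line to line.

## II. Time Encoding by First Passage

### A. The Source

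The input $f$ is a real, zero-mean, stationary Gaussian process. Its power spectral density $S(\xi)$ is bounded and vanishes for $|\xi|>W/2$. Thus $W$ is the Nyquist rate. In Section IV we also assume:

**(A)** $S$ is continuous and positive on $(-W/2,W/2)$.

Bandlimited white noise, the model behind the simulations in [3], satisfies all these conditions.

### B. The Encoders

Let $\alpha>0$ be the ramp slope or bias, let $\Delta>0$ be the threshold, and put $\rho=\alpha/\Delta$. Measuring amplitude in units of $\Delta$, define

$$g(t)=\rho t+X(t)+\theta,$$

where $\theta\in[0,1)$ is an offset and

$$X(t)=\frac{f(t)}{\Delta}\quad\text{(delta-ramp)},\qquad X(t)=\frac1\Delta\int_0^t f\quad\text{(integrate-and-fire)}.$$

Each device fires when its internal signal reaches the threshold, and then subtracts the threshold. The integrator is ideal: it has no leak, refractory period, or lower saturation. The firing times are therefore the first-passage times $t_n=\tau(n)$, $n\in\mathbb Z$, where

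$$\tau(u)=\min\{t:g(t)\ge u\}.$$

We also use the running maximum $M(t)=\max_{t'\le t}g(t')$ and the counting function $N(t)=\lfloor M(t)\rfloor$. Since $X(t)=o(|t|)$ almost surely, these quantities are well defined and the mean firing rate is $\rho$. The function $\tau$ is strictly increasing, and

$$g(\tau(u))=M(\tau(u))=u,\qquad \tau(u)\le t\iff u\le M(t).\tag{1}$$

If $g$ is increasing, $\tau$ is the inverse function sampled in [3]. Otherwise, the encoder stays silent until $g$ has recovered from each descent.

### C. A Finite Clock

A clock of period $\varepsilon$ replaces $t_n$ by the recorded time $\bar t_n=\varepsilon\lceil t_n/\varepsilon\rceil$. When a clock is present, we take $\theta$ uniform and independent of $f$. The decoder receives the following data $Z$.

- For the delta-ramp encoder, $Z=(\theta,(\bar t_n)_n)$. As in [3], the ramp and the level indices are known. Equivalently, $Z$ is the sawtooth $\rho t+\theta-N(t)$ read at the clock ticks.
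- For the integrate-and-fire encoder, $Z$ consists of the counts $N((k+1)\varepsilon)-N(k\varepsilon)$, $k\in\mathbb Z$.

In both cases, the input and the data are jointly stationary under shifts by $\varepsilon$. The smallest time-averaged error achievable by any decoder is

$$\mathcal E(\varepsilon)=\frac1\varepsilon\int_0^\varepsilon\mathbb E\big|f(t)-\mathbb E[f(t)\mid Z]\big|^2dt.$$

We define the *error exponent* by

$$\beta=\lim_{\varepsilon\to0}\frac{\log\mathcal E(\varepsilon)}{\log\varepsilon}.$$

Existence of the limit is part of our results. Asymptotically, each bit of timing resolution is worth about $3\beta$ dB.

## III. Sampling Theorem at the Nyquist Rate

For the delta-ramp encoder, each exact firing time supplies the sample $f(t_n)=(n-\theta)\Delta-\alpha t_n$. Define

$$F(z)=\lim_{K\to\infty}\prod_{|n|\le K}\Big(1-\frac z{t_n}\Big),\qquad \ell_n(t)=\frac{F(t)}{F'(t_n)(t-t_n)},$$

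where a factor with $t_n=0$ is replaced by $z$. The sum

$$f_K(t)=\sum_{|n|\le K}\big((n-\theta)\Delta-\alpha t_n\big)\,\ell_n(t)$$

depends only on the time code and the encoder parameters.

**Theorem 1.** *Let $f$ be a zero-mean stationary Gaussian process whose spectral density $S$ is bounded and vanishes for $|\xi|>W/2$. Apply a delta-ramp encoder with $\rho\ge W$ and any fixed offset. Then, almost surely, the product $F$ converges to an entire function. For each $k\ge1$ there is a constant $C_k$, depending only on $k,S,\alpha,\Delta$, such that for all real $t$*

$$\mathbb E|f(t)-f_K(t)|^k\le C_kK^{-k/2}\qquad\text{if }K\ge\max(1,4\rho|t|),\tag{2}$$

$$\mathbb E\Big(\sum_{n\in\mathbb Z}\ell_n(t)^2\Big)^k\le C_k.\tag{3}$$

*In particular, for each $t$, $f_K(t)\to f(t)$ almost surely.*

Appendix A contains the proof.

The case $\rho=W$ is included. The order of convergence in (2) is that of the cardinal series for white noise at the Nyquist rate. The sum in (3) is the noise gain: independent zero-mean errors added to the sample values are amplified in mean square by a bounded factor.

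There is no restriction on the input power, although the constants depend on it. A nonzero input of this kind is ergodic, and on any bounded interval it approximates any continuous waveform with positive probability. Consequently, the gaps $t_{n+1}-t_n$ are unbounded and the nodes have no positive lower frame bound. Theorem 1 shows that the resulting ill-conditioning is too rare to make any moment of the noise gain infinite.

## IV. Reconstruction from Quantized Times

### A. The Delta-Ramp Encoder

**Theorem 2.** *For the Gaussian source of Section II under (A), the delta-ramp encoder has $\beta=2$ if $\rho\ge W$ and $\beta=0$ if $\rho<W$. If $\rho\ge W$, then moreover $\mathcal E(\varepsilon)\le C\varepsilon^2\log^2(1/\varepsilon)$ for small $\varepsilon$.*

The upper bound on the error is proved in Appendix A, and the lower bounds in Appendix D.

### B. The Integrate-and-Fire Encoder

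With an integrator, the firing count diffuses around its mean. The relevant diffusion constant is $D=S(0)/\Delta^2$. Define

$$R(p)=\frac2\pi\int_0^\infty\frac{(\rho-Dpy)_+}{\cosh y}\,dy,\qquad p\ge0.\tag{4}$$

This function is continuous and decreases strictly from $\rho$ to $0$.

**Theorem 3.** *For the Gaussian source of Section II under (A), the integrate-and-fire encoder has $\beta=0$ if $\rho\le W$. If $\rho>W$, then*

$$\beta=\min(2,p_*),\qquad\text{where }R(p_*)=W.\tag{5}$$

*In particular, $\beta=2$ if and only if $R(2)\ge W$.*

The proof occupies Appendices B–D.

Thus the quantity to be compared with the Nyquist rate is $R(2)$, which is strictly smaller than the firing rate. Apart from the bandwidth, the spectrum enters only through its value at zero frequency.

Informally, the loss comes from rare stretches of length proportional to $\log(1/\varepsilon)$ in which the encoder fires too slowly. Such a stretch can hide a bandlimited perturbation of order one from the clock. Its probability is a power of $\varepsilon$, and so it competes with the ordinary quantization error $\varepsilon^2$. The proof shows that, after rescaling the stretch to $[-1,1]$, a most likely harmful firing-rate profile is $(\rho-Dp_*\operatorname{arcsech}|x|)_+$.

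### C. Critical Bias and Critical Firing Rate

Let $\lambda=\rho/W$ be the oversampling ratio and put $\kappa=\alpha/\sqrt{WS(0)}$. For a flat spectrum, $\kappa$ is the bias measured in standard deviations of the input.

**Corollary 1.** *In the setting of Theorem 3, $\beta<\kappa^2/\pi$ for every threshold $\Delta$. If $\kappa\le\sqrt{2\pi}$, then $\beta<2$ at every firing rate. If $\kappa>\sqrt{2\pi}$, there is a number $\lambda_c(\kappa)>1$ such that $\beta=2$ exactly when $\lambda\ge\lambda_c(\kappa)$. As $\kappa\to\infty$,*

$$\lambda_c(\kappa)=1+\frac{8\mathsf G}{\pi\kappa^2}+O(\kappa^{-4}),$$

*where $\mathsf G=0.9159\ldots$ is Catalan's constant.*

*Proof.* A change of variables in (4) gives

$$\frac{R(p)}W=\frac2\pi\int_0^\infty\frac{(1-py/\kappa^2)_+}{\cosh(y/\lambda)}\,dy.$$

For $p>0$, the right side is less than $\lambda$ and increases strictly with $\lambda$ to $\kappa^2/(\pi p)$. This proves all but the last claim. Since $\int_0^\infty y\operatorname{sech}y\,dy=2\mathsf G$, we have $R(2)/W=\lambda-8\mathsf G\lambda^2/(\pi\kappa^2)+O(e^{-\kappa^2/4})$ for $1\le\lambda\le2$. The expansion follows. ∎

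For example, $\lambda_c(3)\approx1.67$ and $\lambda_c(4)\approx1.21$.

### D. Comparison at Equal Bit Rate

Suppose each interval between recorded times is stored separately, using $\log_2(1/\varepsilon)+O(1)$ bits on average. At $\mathcal R$ bits per second, the error is then $2^{-(\beta/\rho+o(1))\mathcal R}$. Under (A), Shannon's distortion-rate function is $2^{-(2/W+o(1))\mathcal R}$. The delta-ramp encoder attains this optimal slope at $\rho=W$. For the integrate-and-fire encoder, $\beta/\rho<2/W$ for every fixed bias and threshold.

## V. Conclusion

For stationary Gaussian bandlimited inputs with bounded spectral density, amplitude sampling admits an exact interpolation formula with finite noise gain at the Nyquist rate, without monotonicity. Under (A), it also gains 6 dB per bit of timing resolution at that rate. Placing an integrator before the comparator changes this behavior, and (4)–(5) give the resulting exponent exactly.

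The results for finite clocks concern the optimal decoder as $\varepsilon\to0$. We have not optimized the constants, constructed an efficient decoder attaining these exponents, or addressed the convergence of the iteration proposed in [3].

## Appendix A: Proof of Theorem 1 and of the Upper Bound in Theorem 2

We use three standard Gaussian facts [18]. Let $\|v\|_H^2=\int|\hat v|^2/S$ be the Cameron–Martin norm.

- **(G1)** If $|\Phi(f+v)-\Phi(f)|\le b\|v\|_H$ for all $v$, then $\mathbb P(|\Phi-\mathbb E\Phi|>a)\le2e^{-a^2/(2b^2)}$.
- **(G2)** An almost surely finite measurable seminorm of a centered Gaussian process has a finite mean $\mu$. It exceeds $a$ with probability at most $Ce^{-ca^2/\mu^2}$, with absolute constants.
- **(G3)** If $\|v\|_H<\infty$, there is a centered Gaussian variable $\chi_v(f)$ of variance $\|v\|_H^2$ such that $\mathbb E\Psi(f)=\mathbb E\big[\Psi(f+v)e^{-\chi_v-\|v\|_H^2/2}\big]$ for all measurable $\Psi\ge0$.

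In particular, $\max_{[0,1]}|f|$ and

$$Y=\sup_t\frac{|f(t)|+|f'(t)|}{(1+|t|)^{1/2}}$$

have Gaussian tails. The paths of $f$ are entire of exponential type at most $\pi W$, so the Phragmén–Lindelöf theorem gives

$$|f(z)|\le CY(1+|z|)e^{\pi W|y|}.\tag{6}$$

In the rest of this appendix, rescale so that $\rho=\Delta=1$ and $W\le1$. No constant will depend on $\theta$. Call a family of random variables *tame* if each absolute moment is bounded uniformly over the family. By Hölder's inequality, products of tame families are tame, whatever their dependence.

The process

$$m(t)=M(t)-t-\theta=\max_{b\ge0}\big(f(t-b)-b\big)$$

is stationary. It has Gaussian tails, by $m\ge f$ and a union bound over unit intervals. By (1),

$$\mathbb P(|\tau(u)-u|>a)\le Ce^{-ca^2}\qquad\text{for all }u.\tag{7}$$

If $\Xi(j)$, $j\in\mathbb Z$, is tame, then so is $\Xi(\lfloor\tau(u)\rfloor)$, $u\in\mathbb R$, because

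$$\mathbb E|\Xi(\lfloor\tau(u)\rfloor)|^k\le\sum_j\big(\mathbb E|\Xi(j)|^{2k}\big)^{1/2}\,\mathbb P(\lfloor\tau(u)\rfloor=j)^{1/2}.\tag{8}$$

With braces denoting the fractional part, put

$$q(t)=m(t)-\mathbb Em(0)-\{M(t)\}+\tfrac12.$$

Then $N(t)-t-q(t)$ is constant.

**Lemma 1.** *The family $e^{V(x)}$, $x\in\mathbb R$, is tame, where*

$$V(x)=\int_{\mathbb R}\Big|\int_x^{x+b}q(t)\,dt\Big|\frac{db}{1+b^2}.$$

*Proof.* Let $A_J$ be the average of $q$ over an interval $J$ of length $r$. Jensen's inequality gives

$$\mathbb Ee^{b|A_J|}\le Ce^{Cb^2},\qquad b\ge0.\tag{9}$$

We claim that, for $r\ge1$,

$$\mathbb P(|A_J|>Cr^{-1/8})\le Ce^{-cr^{1/4}}.\tag{10}$$

Put $a=r^{1/4}$, and define $m_a$ as $m$ with the maximum restricted to $0\le b\le a$. If $m(t)\ne m_a(t)$, then $f(t-b)-f(t)>b$ for some $b>a$. Hence $m=m_a$ throughout $J$ except with probability $Cre^{-ca^2}$, and $\mathbb E(m(0)-m_a(0))\le Ce^{-ca^2}$.

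Let $\Pi$ be 1-periodic, with values in $[0,1]$ and Lipschitz constant $r^{1/8}$. Consider

$$\Phi(f)=\frac1r\int_J\big[m_a(t)-\Pi(t+\theta+m_a(t))\big]dt.$$

Adding $v$ to $f$ changes $m_a(t)$ by at most $\max_{[t-a,t]}|v|$. Since $S$ is bounded and compactly supported,

$$\int\max_{[t-a,t]}|v|^2\,dt\le Ca\big(\|v\|_2^2+\|v'\|_2^2\big)\le Ca\|v\|_H^2.$$

Thus (G1) applies with constant $Cr^{1/8}\sqrt{a/r}=Cr^{-1/4}$. It gives $|\Phi-\mathbb E\Phi|\le r^{-1/8}$ except with probability $2e^{-cr^{1/4}}$. The law of $m_a(t)$ does not depend on $t$, so

$$\mathbb E\Phi=\mathbb Em_a(0)-\int_0^1\Pi+O(1/r).$$

The fractional part has a minorant and a majorant of this type, given on $[0,1]$ by $\min(u,r^{1/8}(1-u))$ and $\max(u,1-r^{1/8}u)$. Their means are within $r^{-1/8}$ of $1/2$. Using both proves (10).

By (9), (10), and the Cauchy–Schwarz inequality, for $r\ge1$,

$$\mathbb Ee^{b|A_J|}\le e^{Cbr^{-1/8}}+Ce^{Cb^2-cr^{1/4}}.$$

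Taking $b=k\log^2(2+r)$, and using (9) for $r<1$, shows that $\exp(|A_J|\log^2(2+r))$ is tame over all intervals $J$. Now $V(x)$ is at most a constant times the average of $|A_{J_b}|\log^2(2+|b|)$, where $J_b$ has endpoints $x$ and $x+b$, with respect to the probability density proportional to $(2+|b|)^{-1}\log^{-2}(2+|b|)$. Jensen's inequality completes the proof. ∎

We now prove Theorem 1 in three steps.

*Step 1: $F$ away from the real axis.* Since $Y<\infty$, we have $t_n=n+O(|n|^{1/2})$ and $q(t)=O(|t|^{1/2})$ almost surely. Pairing $n$ with $-n$ shows that the product converges locally uniformly. Truncating it to $|t_n|\le K$ gives the same limit. For nonreal $z,z'$,

$$\log\Big|\frac{F(z)}{F(z')}\Big|=\lim_{K\to\infty}\int_{-K}^K\log\Big|\frac{t-z}{t-z'}\Big|\,\big(dt+dq(t)\big).$$

The part with $dt$ equals $\pi(|\operatorname{Im}z|-|\operatorname{Im}z'|)$. In the other part, integrate by parts twice. The boundary terms are $O(K^{-1/2})$. After multiplying $F$ by a random constant, which does not affect $\ell_n$, we obtain

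$$\log|F(z)|=\pi|y|-\operatorname{Re}\int\frac{Q(t)}{(t-z)^2}\,dt,$$

where $Q$ is any primitive of $q$. The integral converges absolutely by Lemma 1. Choosing $Q(j)=0$ yields

$$\big|\log|F(x+iy)|-\pi|y|\big|\le3V(j)\qquad(|y|\ge1,\ |x-j|\le1).\tag{11}$$

*Step 2: $F$ near the real axis.* Put $B(j)=1+\sup_t|f'(t)|/(1+|t-j|)^{1/2}$. By (G2), $e^{B(j)}$ is tame. Let $u\in\frac12\mathbb Z$, $x=\tau(u)$, $j=\lfloor x\rfloor$, and $d_n=|t_n-x|$. Then

$$|n-u|=|g(t_n)-g(x)|\le CB(j)\big(d_n+d_n^{3/2}\big).$$

The function $\log(1+C\max(b^{-2},b^{-4/3}))$ is decreasing and integrable on $(0,\infty)$. Comparing a sum with its integral therefore gives

$$\sum_{n\ne u}\log(1+d_n^{-2})\le CB(j).$$

The quantity $|F(x+i)|\prod_{n\ne u}(1+d_n^{-2})^{-1/2}$ equals $|F'(x)|$ if $u\in\mathbb Z$, and $|F(x)|$ otherwise. Also, $|F(x+iy)|$ increases with $|y|$, because each factor does. By (8) and (11), the families

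$$F(t+i)\ \ (t\in\mathbb R),\qquad\frac1{F'(t_n)}\ \ (n\in\mathbb Z),\qquad\sup_y\frac{e^{\pi|y|}}{|F(\tau(u)+iy)|}\ \ (u\in\mathbb Z+\tfrac12)\tag{12}$$

are tame. The same monotonicity, applied to $F(z)/(z-t_n)$, gives

$$|\ell_n(t)|\le\frac{|F(t+i)|}{|F'(t_n)|\,|t+i-t_n|}.$$

Together with (7), this shows that

$$(1+|t-n|)\,\ell_n(t)\ \text{ is tame}.\tag{13}$$

Minkowski's inequality now proves (3).

*Step 3: the remainder.* Let $\tilde f$ be any process on the same probability space with the same law as $f$. Independence is not assumed. For $|t|\le K/4$ and $K\ge1$, put

$$r_K=\tilde f(t)-\sum_{|n|\le K}\tilde f(t_n)\ell_n(t).$$

We show that $\sqrt K\,r_K$ is tame. Let $x_\pm=\tau(\pm(K+\frac12))$. By (7), $|x_\pm\mp K|\le K/2$ except with probability $Ce^{-cK^2}$. The exceptional event is negligible, since $r_K/K$ is tame by (8) and (13). Outside it, the residue theorem gives

$$r_K=\frac{F(t)}{2\pi i}\oint\frac{\tilde f(z)}{F(z)(z-t)}\,dz,$$

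where the contour bounds the rectangle $[x_-,x_+]\times[-K,K]$. On this contour, $|z-t|\ge K/4$.

We have

$$\mathbb E|\tilde f(x+iy)|^2=\int S(\xi)e^{-4\pi\xi y}d\xi\le\frac{Ce^{2\pi|y|}}{1+|y|},$$

and the same bound holds for $\tilde f'$. Hence $\sqrt{1+|y|}\,e^{-\pi|y|}\max_{j\le x\le j+1}|\tilde f(x+iy)|$ is tame in $(j,y)$. By (8), (11), and (12), the family $\sqrt{1+|y|}\,F(t)\tilde f(z)/F(z)$ is tame for $z=x_\pm+iy$, and also for deterministic $z=x\pm iK$. Minkowski's inequality bounds the $L^k$ norm of the contour integral by

$$\frac CK\Big(\int_{-K}^K\frac{dy}{\sqrt{1+|y|}}+\frac{K}{\sqrt K}\Big)\le CK^{-1/2}.$$

Taking $\tilde f=f$ proves (2). The case $k=4$ and the Borel–Cantelli lemma give almost sure convergence. ∎

*Upper bound in Theorem 2.* Let $\tilde f$ be a conditionally independent copy of $f$ given $Z$. Then $\mathbb E|f(t)-\tilde f(t)|^2$ is twice the optimal error at $t$. Given $\theta$, both processes have the law of the source. Their firing times satisfy $|t_n-\tilde t_n|\le\varepsilon$, so

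$$|f(t_n)-\tilde f(t_n)|=|\tilde g(\tilde t_n)-\tilde g(t_n)|\le\varepsilon\max_{|t-t_n|\le1}|\tilde g'(t)|.$$

The last maximum is tame by (8). Apply Step 3 to both $f$ and $\tilde f$, with the nodes of $f$, and use (13). For $0\le t\le1$ and $K\ge4$,

$$\big(\mathbb E|f(t)-\tilde f(t)|^2\big)^{1/2}\le C\varepsilon\log K+CK^{-1/2}.$$

Take $K=\lceil\varepsilon^{-2}\rceil$. ∎

## Appendix B: An Inequality for Green Functions

The next proposition is the source of the kernel in (4). It is related in spirit to the Deift–Simon lower bound for the density of states [17]. For the potential theory used here and below, see [19].

**Proposition 1.** *Let $E\subset\mathbb R\setminus\{0\}$ be the union of $\{|x|\ge T\}$ and finitely many nondegenerate closed intervals. Let $G$ be the Green function of $\mathbb C\setminus E$ with pole at $0$, normalized by $G(z)=-\log|z|+O(1)$ and extended by zero on $E$. If $\psi$ is bounded, concave, and Lipschitz on $[0,\infty)$, with $\psi(0)=0$, then*

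$$\int_{\mathbb R}\psi(G(x))\,dx\ge c_\psi\int_{\mathbb R}G(x)\,dx,\qquad c_\psi=\frac2\pi\int_0^\infty\frac{\psi'(t)}{\cosh t}\,dt.\tag{14}$$

*Equality holds for $E=\{|x|\ge1\}$.*

*Proof.* Let $\omega$ be the equilibrium measure of the compact set $\{0\}\cup\{-1/x:x\in E\}$. For a suitable real constant $c_0$, the function

$$\Phi(z)=c_0+\int\log(-1/z-\zeta)\,d\omega(\zeta)$$

is holomorphic in the upper half-plane and has real part $G$. Its imaginary part lies in $(0,\pi)$. Thus $\Phi$ takes values in the half-strip $\Sigma=\{a+ib:a>0,\ 0<b<\pi\}$.

Extend $\psi$ to an odd function. The bounded harmonic function on the strip $0<b<\pi$ with values $\psi(a)$ on both edges is

$$\mathcal H(a+ib)=\frac12\int_{\mathbb R}\big[\psi(t+a)-\psi(t-a)\big]k_b(t)\,dt,\qquad k_b(t)=\frac{\sin b\,\cosh t}{\pi(\sinh^2t+\sin^2b)}.$$

It vanishes for $a=0$. Since $\psi(a)$ is superharmonic on $\Sigma$, the maximum principle gives $\mathcal H(a+ib)\le\psi(a)$ there.

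For $a>0$, the bracket is even and nonincreasing in $|t|$. Moreover, $\int_{-r}^rk_b=\frac2\pi\arctan(\sinh r/\sin b)$ is smallest at $b=\pi/2$. Therefore

$$\mathcal H(a+ib)\ge\mathcal H(a+i\pi/2)=(c_\psi+o(1))\,a\qquad(a\downarrow0).$$

Let $\mathcal P$ denote the Poisson integral in the upper half-plane. The function $\mathcal H\circ\Phi$ is bounded and harmonic, and is at most $\psi(G)$. Hence it is at most $\mathcal P[\psi(G)]$. Also $G=\mathcal P[G]$, since $G$ is bounded apart from its logarithmic pole. As $y\to\infty$, we obtain

$$\mathcal P[\psi(G)](iy)\ge(c_\psi+o(1))\,\mathcal P[G](iy).$$

Multiplying by $\pi y$ and passing to the limit proves (14).

If $E=\{|x|\ge1\}$, then $G(x)=\operatorname{arcsech}|x|$ on $(-1,1)$. The set $\{G>t\}$ has length $2\operatorname{sech}t$, so $\int G=\pi$ and $\int\psi(G)=\pi c_\psi$. ∎

From now on, for $p>0$, we take

$$\psi(a)=\min_{r\ge0}\Big\{par+\frac{(r-\rho)^2}{2D}\Big\}.\tag{15}$$

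The minimizer is $r=(\rho-Dpa)_+$. Thus $\psi'(a)=p(\rho-Dpa)_+$ and $c_\psi=pR(p)$.

## Appendix C: Proof of the Upper Bound in Theorem 3

Let $\mathcal X$ be the Banach space of continuous functions $\phi(x)=o(|x|)$, with norm $\|\phi\|=\sup|\phi(x)|/(1+|x|)$. The set $\mathcal K_A$ of functions satisfying $\phi(0)=0$ and

$$|\phi(x)-\phi(x')|\le A|x-x'|^{1/3}(1+|x|+|x'|)^{1/3}$$

is compact in $\mathcal X$. Put $X_L(x)=X(Lx)/L$. Define

$$I(\phi)=\frac1{2D}\int\phi'(x)^2dx$$

if $\phi$ is locally absolutely continuous with $\phi(0)=0$, and $I(\phi)=\infty$ otherwise. The following is a standard variant of Schilder's theorem.

**Lemma 2.** *For the integrate-and-fire encoder, $\mathbb P(X_L\notin\mathcal K_A)\le Ce^{-cA^2L}$. The processes $X_L$ satisfy the large deviation principle in $\mathcal X$ with speed $L$ and good rate function $I$.*

*Proof.* The variance of $X(t+b)-X(t)$ is $\Delta^{-2}\int S(\xi)\sin^2(\pi\xi b)/(\pi\xi)^2\,d\xi$. It is at most $C|b|$, and it is asymptotic to $D|b|$ as $|b|\to\infty$. By Kolmogorov's criterion and scaling, the $\frac13$-Hölder seminorm of $\sqrt L\,X_L$ on $[-2^k,2^k]$ has mean $O(2^{k/6})$, uniformly in $L$. Summing with weights $2^{-k/3}$ and applying (G2) proves the first claim, which gives exponential tightness.

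The covariance of $\sqrt L\,X_L$ converges to that of two-sided Brownian motion with variance parameter $D$. Hence the finite-dimensional distributions of $X_L$ obey the Brownian large deviation principle. The Dawson–Gärtner theorem and the inverse contraction principle [20, Theorem 4.6.1 and Corollary 4.2.6] give the second claim. ∎

We need two deterministic observations about paths with $X_L\to\phi$ in $\mathcal X$ and $I(\phi)<\infty$.

First, $M(Lx)/L$ converges locally uniformly to the running maximum of $\rho x+\phi(x)$. Let $\nu\ge0$ be the derivative of this running maximum. Then $\nu-\rho$ equals $\phi'$ almost everywhere on the set where the maximum is currently attained. On each complementary interval, which is bounded, $\nu-\rho$ equals the average of $\phi'$. Consequently,

$$\frac1L\sum_n\delta_{t_n/L}\to\nu(x)\,dx\ \text{ vaguely},\qquad\int\frac{(\nu-\rho)^2}{2D}\,dx\le I(\phi).\tag{16}$$

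Second, if $X_L\in\mathcal K_A$, then the nodes $x_n=t_n/L$ in any fixed compact interval satisfy

$$|n-n'|/L\le C|x_n-x_{n'}|^{1/3}.\tag{17}$$

We also use the compactness theorem for subharmonic functions [21, Theorem 4.1.9]. A sequence on $\mathbb C$ that is locally bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $U$. Along such a subsequence, the upper limit of the suprema over a compact set is at most the supremum of $U$ over that set (Hartogs' lemma).

**Lemma 3.** *Let $p>0$, $R(p)\ge W$, and $0<a\le1$. Along a sequence $s\to\infty$, consider paths with $X_s\in\mathcal K_A$ and $X_s\to\phi$, their firing times $t_n$, and entire functions $h_s$ satisfying*

$$|h_s(z)|\le Cs(1+|z|)^2e^{\pi W|y|},\qquad|h_s(t_n)|\le Cs(1+|t_n|)e^{-s}.\tag{18}$$

*If $\max_{|z|\le2}|h_s(z)|\ge e^{-(1-a)s}$, then $I(\phi)\ge pa$.*

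*Proof.* Assume $I(\phi)<\infty$, and note that $\rho>R(p)\ge W$. After passing to a subsequence, $U_s(z)=s^{-1}\log|h_s(sz)|$ converges in $L^1_{\rm loc}$ to a subharmonic function $U\le\pi W|y|$. Hartogs' lemma and upper semicontinuity give $U(0)\ge a-1$. The measures $\mu_s$, which put mass $1/s$ at each zero of $h_s(s\,\cdot)$, converge vaguely to the Riesz measure $\mu$ of $U$.

Fix $0<\delta<a$. The set $O=\{x\in\mathbb R:U(x)<\delta-1\}$ is open and does not contain $0$.

*Step 1: $\mu\ge\nu\,dx$ on $\mathbb R\setminus O$.* Fix a compact interval $J$. Call a node $x_n\in J$ *unmatched* if no zero of $h_s(s\,\cdot)$ lies within $s^{-4}$ of it. Let $\nu_s^*$ put mass $1/s$ at each unmatched node, and let $\nu^*$ be a subsequential weak limit. By (17), the nodes are $cs^{-3}$-separated, so distinct matched nodes have distinct nearby zeros. Thus $\nu\,dx\le\mu+\nu^*$ on $J$. It suffices to show that $\nu^*$ is carried by $\{U\le-1\}$.

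By (17), an interval of length $r$ has $\nu_s^*$-mass at most $Cr^{1/3}+1/s$. For fixed $0<\eta<1$, large $s$, and every zero $\zeta$, it follows that

$$\int\log^+\frac\eta{|x-\zeta|}\,d\nu_s^*(x)\le\int_{s^{-4}}^\eta\Big(Cr^{1/3}+\frac1s\Big)\frac{dr}r\le C\eta^{1/3}+\frac{4\log s}s.$$

Let a superscript $\eta$ denote the average over a disk of radius $\eta$. Jensen's formula gives

$$U_s^\eta(x)\le U_s(x)+\int\log^+\frac\eta{|x-\zeta|}\,d\mu_s(\zeta).$$

At the nodes in $J$, (18) gives $U_s\le-1+o(1)$. The masses of $\mu_s$ near $J$ are bounded. Hence

$$\int(U_s^\eta+1)_+\,d\nu_s^*\le C\eta^{1/3}+o(1).$$

The functions $U_s^\eta$ converge uniformly on $J$ to the continuous function $U^\eta\ge U$. Letting $s\to\infty$ and then $\eta\to0$ gives $\int(U+1)_+\,d\nu^*=0$, as required.

*Step 2: comparison with a Green function.* The set $O$ is not empty. Otherwise, Step 1 and (16) would give $\mu(\{|z|\le r\})\ge2\rho r-O(\sqrt r)$. Jensen's formula would then contradict $U\le\pi W|y|$, since $\rho>W$.

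Fix a nondegenerate closed interval $J_0\subset O$ and a large $T$. Let $E_1$ be a finite union of nondegenerate closed intervals with $J_0\subset E_1\subset O\cap(-T,T)$, and put $E=E_1\cup\{|x|\ge T\}$. Write $G(z,\zeta)$ for the Green function of $\mathbb C\setminus E$, and $G=G(0,\cdot)$. On $(-T,T)$ we have $G(x)\le\operatorname{arcsech}(|x|/T)$, which is square integrable. Since $G=0$ on $E$, we can choose $E_1$ so that $\int_OG\nu\,dx\le\delta$. The harmonic measure $\omega_T$ of the two rays, seen from $0$, tends to zero as $T\to\infty$, because $E_1\supset J_0$.

The function

$$\tilde U(z)=U(z)-\pi W|y|-W\int_{\mathbb R}G(z,x)\,dx$$

is subharmonic on $\mathbb C\setminus E$ with Riesz measure $\mu$, since the Laplacians of the last two terms cancel there. It is nonpositive, and its upper boundary values on $E_1$ are at most $\delta-1$. The Riesz decomposition gives

$$\tilde U(0)\le(\delta-1)(1-\omega_T)-\int G\,d\mu.$$

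Using Step 1 and $U(0)\ge a-1$, we conclude that

$$a\le2\delta+\omega_T+\int G\,(W-\nu)\,dx.\tag{19}$$

*Step 3: the cost.* By Proposition 1, (15), and (16),

$$pW\int G\le pR(p)\int G\le\int\psi(G)\le p\int G\nu+I(\phi).$$

Together with (19), this gives $I(\phi)\ge p(a-2\delta-\omega_T)$. Let $T\to\infty$ and $\delta\to0$. ∎

We can now bound the error. Suppose $\rho>W$, and put $p=p_*$ and $s=\log(1/\varepsilon)$. Let $(\tilde f,\tilde\theta)$ be a conditionally independent copy of $(f,\theta)$ given $Z$. The two encoders have the same counts, so $j=N(k\varepsilon)-\tilde N(k\varepsilon)$ does not depend on $k$. Thus $|t_n-\tilde t_{n-j}|\le\varepsilon$. The function $h=g-\tilde g-j$ satisfies

$$h'=(f-\tilde f)/\Delta,\qquad h(t_n)=\tilde g(\tilde t_{n-j})-\tilde g(t_n).$$

With $\Gamma=\max_{[0,1]}|h'|$, we have $\mathcal E(\varepsilon)\le\Delta^2\,\mathbb E\Gamma^2$.

Let $\mathcal B$ be the event that $Y,\tilde Y\le s$ and $X_s,\tilde X_s\in\mathcal K_A$. Fix $A$ so large that $\mathbb P(\mathcal B^c)=O(\varepsilon^4)$. Since $\mathbb E\Gamma^4$ is bounded, $\mathcal B^c$ contributes $O(\varepsilon^2)$ to $\mathbb E\Gamma^2$. On $\mathcal B$, both $M(0)$ and $\tilde M(0)$ are $O(s)$, and hence so is $h(0)$. By (6), $h$ then satisfies (18), and $\Gamma\le Cs$. Cauchy's estimate gives $\Gamma\le\max_{|z|\le2}|h|$.

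Fix $0<a\le1$. Let $\mathcal F_k$ be the closure of the set of all paths $X_s$, $s\ge k$, that occur on the events $\mathcal B\cap\{\Gamma\ge\varepsilon^{1-a}\}$. These sets are compact and decreasing. By Lemma 3, $I\ge pa$ on their intersection. Lower semicontinuity gives $\lim_k\inf_{\mathcal F_k}I\ge pa$. By Lemma 2,

$$\mathbb P\big(\mathcal B\cap\{\Gamma\ge\varepsilon^{1-a}\}\big)\le\varepsilon^{pa+o(1)}.$$

Split the range of $\Gamma$ at the values $\varepsilon^{1-a}$, with $a$ in an arbitrarily fine finite grid in $[0,1]$. Since $\min_{0\le a\le1}(2-2a+pa)=\min(2,p)$, we obtain

$$\mathcal E(\varepsilon)\le\varepsilon^{\min(2,p_*)+o(1)}.\qquad∎$$

## Appendix D: Proof of the Lower Bounds in Theorems 2 and 3

We construct perturbations of the input that change no recorded time. Fix $0<\delta<1$, put $s=\log(1/\varepsilon)$, and let $1\le L=O(s)$. Let $\mathcal A$ be an event determined by $f$, with $\mathbb P(\mathcal A)\ge\varepsilon^C$, on which $|X(t)|\le CL+\rho|t|/2$ for all $t$. On $\mathcal A$ we then have

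$$|M(t)-\rho t|\le CL+\rho|t|/2.\tag{20}$$

Let $\mathbf w$ be the multiset of recorded times in $[-L,L]$. Call a real function $h$ *admissible for* $\mathbf w$ if its spectrum lies in a fixed compact subset of $(-W/2,W/2)$, $h(0)=0$, and

$$|h|\le\varepsilon^\delta\ \text{on }\mathbb R,\qquad|h|\le\varepsilon^{1+\delta}\ \text{on }\mathbf w,\qquad|h(t)|\le\varepsilon^{1+\delta}|t|^{-3}\ \text{for }|t|\ge L.\tag{21}$$

**Lemma 4.** *Let $\varepsilon$ be small and fix a path in $\mathcal A$. Outside a set of offsets $\theta$ of measure $O(L\varepsilon^{\delta/2})$, the functions $g$ and $g+h$ have the same recorded times $\bar t_n$ for every $h$ admissible for $\mathbf w$.*

*Proof.* Put $b_n=\varepsilon^{\delta/2}(1+|n|)^{-3}$. We require, for every $n$:

1. $|\tau(u)-t_n|\le|u-n|/(2b_n)$ whenever $|u-n|\le1$;
2. $|M(k\varepsilon)-n|>2b_n\varepsilon$ for all $k\in\mathbb Z$.

We have $\tau(u)=\tau_0(u-\theta)$ and $M=M_0+\theta$, where the subscript refers to zero offset. By (20), $d\tau_0$ has mass $O(L+|n|)$ on $[n-2,n+1]$. The weak-type Hardy–Littlewood maximal inequality shows that condition 1 excludes offsets of measure $O(b_n(L+|n|))$. Only $O((L+|n|)/\varepsilon)$ ticks can violate condition 2, and each excludes measure at most $4b_n\varepsilon$. Summing over $n$ gives the stated bound.

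Next, we claim that

$$|h(t)|\le b_n(\varepsilon+|t-t_n|)\qquad\text{for }t_{n-1}\le t\le t_{n+1}.\tag{22}$$

If $|n|>C_1L$ with $C_1$ large, (20) forces $|t|\ge\max(L,c|n|)$, and (22) follows from the last bound in (21). If $|n|\le C_1L$, it follows from $|h(\bar t_n)|\le\varepsilon^{1+\delta}$, Bernstein's inequality $|h'|\le\pi W\varepsilon^\delta$, and $L^3\varepsilon^{\delta/2}\to0$.

Let $t^\pm=\tau(n\pm2b_n\varepsilon)$. Condition 1 gives $t^+-t_n\le\varepsilon$, so (22) gives $g(t^+)+h(t^+)\ge n$.

Now let $t<t^-$ and $u=M(t)$, so that $u<n-2b_n\varepsilon$. If $u\le n-1$, then $g(t)+h(t)<n$ because $|h|<1$. Otherwise $t\ge\tau(u)>t_{n-1}$, and condition 1 with (22) gives

$$|h(t)|\le b_n\varepsilon+(n-u)/2<n-u.$$

Again $g(t)+h(t)<n$.

Thus $g$ and $g+h$ both first reach $n$ within $[t^-,t^+]$. By condition 2, this interval contains no tick. ∎

Adding $h$ to $g$ amounts to adding $v=\Delta h$ to the input of the delta-ramp encoder, or $v=\Delta h'$ to the input of the integrate-and-fire encoder. The offset is unchanged.

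**Lemma 5.** *Suppose an admissible $h_{\mathbf w}$ is chosen for each $\mathbf w$ that occurs on $\mathcal A$, and let $v_{\mathbf w}$ be the corresponding input perturbation. For small $\varepsilon$,*

$$\mathcal E(\varepsilon)\ge\frac{c\,\mathbb P(\mathcal A)}L\min_{\mathbf w}\int_{-L}^Lv_{\mathbf w}(t)^2dt.$$

*Proof.* By (A), (21), and Bernstein's inequality in $L^2$, we have $\|v_{\mathbf w}\|_H^2\le CL\varepsilon^{2\delta}$. By (20), $\mathbf w$ consists of $O(L)$ ticks, so there are at most $e^{O(s^2)}$ possibilities. The probability that $\chi_{v_{\mathbf w}}>1$ for at least one of them is at most $\exp(Cs^2-c\varepsilon^{-2\delta}/L)$. This is $o(\mathbb P(\mathcal A))$.

Let $\mathcal R_{\mathbf w}$ be the event that the record in $[-L,L]$ equals $\mathbf w$. Let $\mathcal G_{\mathbf w}$ be the part of $\mathcal A\cap\mathcal R_{\mathbf w}$ on which conditions 1 and 2 hold and $\chi_{v_{\mathbf w}}\le1$. Then $\sum_{\mathbf w}\mathbb P(\mathcal G_{\mathbf w})\ge\mathbb P(\mathcal A)/2$.

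Let $\mathcal L(f,\theta)$ be the squared error of the optimal decoder, integrated over $[-L,L]$. On $\mathcal G_{\mathbf w}$, the inputs $f$ and $f+v_{\mathbf w}$ produce the same data, so

$$\mathcal L(f,\theta)+\mathcal L(f+v_{\mathbf w},\theta)\ge\frac12\int_{-L}^Lv_{\mathbf w}^2.$$

By (G3),

$$\mathbb E\big[\mathcal L\,\mathbf 1_{\mathcal R_{\mathbf w}}\big]\ge e^{-2}\,\mathbb E\big[\mathcal L(f+v_{\mathbf w},\theta)\,\mathbf 1_{\mathcal G_{\mathbf w}}\big].$$

The left side is also at least $\mathbb E[\mathcal L\,\mathbf 1_{\mathcal G_{\mathbf w}}]$. Combine these inequalities and sum over the disjoint events $\mathcal R_{\mathbf w}$. The result follows from $\mathbb E\mathcal L\le(2L+2)\,\mathcal E(\varepsilon)$. ∎

The last lemma moves the zeros of a model function onto the recorded times. We say that finite multisets in $[-L,L]$ *have profile* $\nu$ if the measures putting mass $1/L$ at their points divided by $L$ converge weakly to $\nu(x)\,dx$ on $[-1,1]$.

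**Lemma 6.** *Let $\Theta_L$ be real entire functions of exponential type at most $\pi W'$, where $W'<W$, with $|\Theta_L(t)|\le1$ for real $|t|\ge L$. Suppose that $L^{-1}\log|\Theta_L(Lz)|\to U$ in $L^1_{\rm loc}$, where $U$ is continuous and vanishes for real $|x|\ge1$. Suppose also that some multisets $\mathbf z_L$ of zeros of $\Theta_L$ have profile $\nu$.*

*Then, for any multisets $\mathbf w_L$ with profile $\nu$, there are real entire functions $\Psi_L$ of type at most $\pi(W+W')/2$ that vanish on $\mathbf w_L\cup\{0\}$ and satisfy*

$$\sup_{\mathbb R}|\Psi_L|\ge e^{(U(0)-o(1))L},\qquad|\Psi_L(t)|\le e^{o(L)}|t|^{-3}\quad(|t|\ge L).$$

*Proof.* Put $P(z)=\prod_{\zeta\in\mathbf z_L}((z-\zeta)/L)$, and define $Q$ in the same way from $\mathbf w_L$. Let $d=|\deg Q-\deg P|+4$, which is $o(L)$, and let $\eta=\pi(W-W')/2$. Set

$$\Psi_L(z)=z\,\Theta_L(z)\,\frac{Q(z)}{P(z)}\Big(\frac{\sin(\eta z/d)}{\eta z/d}\Big)^d.$$

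This function is entire and has the required type and zeros. Since the profiles agree and $L/d\to\infty$, we have $L^{-1}\log|\Psi_L(Lz)|\to U+\eta|y|$ in $L^1_{\rm loc}$.

Hartogs' lemma gives the upper bound for $L\le|t|\le2L$. For $|t|\ge2L$, agreement of the profiles gives $|Q(t)/P(t)|\le e^{o(L)}|t/L|^{d-4}$ uniformly. The last factor of $\Psi_L$ is at most $|t/L|^{-d}$ once $d\le\eta L$. This proves the upper bound there too.

The lower bound follows from $|\Psi_L(z)|\le e^{\pi W|y|}\sup_{\mathbb R}|\Psi_L|$ and the continuity of $U$ at $0$. ∎

The lemma holds for every sequence $\mathbf w_L$. Its error terms are therefore uniform over any family of multisets that approaches the profile uniformly.

We now treat three cases. In each we take $\mathcal A=\{\|X_L-\phi\|\le r_L\}$, where $\phi$ is bounded and $r_L\to0$ sufficiently slowly. This event implies the bound on $X$ required above. For the integrate-and-fire encoder, Lemma 2 gives $\mathbb P(\mathcal A)\ge e^{-(I(\phi)+o(1))L}$. For the delta-ramp encoder we use only $\phi=0$, and then $\mathbb P(\mathcal A)\to1$ because $\|X_L\|\le CY/\sqrt L$.

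*Case 1: neither exponent exceeds 2.* Take $\phi=0$, $L=s$, and $h=\varepsilon^{1+\delta}h_0$. Here $h_0$ is a fixed nonzero real function with compact spectrum inside the open band, $h_0(0)=0$, and $|h_0(t)|\le\min(1,|t|^{-3})$. Lemma 5 gives $\mathcal E(\varepsilon)\ge\varepsilon^{2+2\delta+o(1)}$ for both encoders.

In the remaining cases, we exhibit $\Theta_L$ with $U(0)>0$ whose profile is that of the recorded times on $\mathcal A$. We then set

$$L=\frac{(1+\delta)s}{U(0)},\qquad h_{\mathbf w}=\frac{\varepsilon^\delta\,\Psi_L}{\sup_{\mathbb R}|\Psi_L|}.$$

By Lemma 6, $h_{\mathbf w}$ is admissible for small $\varepsilon$. It vanishes at $0$ and reaches modulus $\varepsilon^\delta$ in $[-L,L]$. Hence $\int_{-L}^Lv_{\mathbf w}^2\ge c\,\varepsilon^{2\delta}/L$, by the Cauchy–Schwarz inequality when $v=\Delta h'$ and by Bernstein's inequality when $v=\Delta h$. Lemma 5 yields

$$\mathcal E(\varepsilon)\ge\mathbb P(\mathcal A)\,\varepsilon^{2\delta+o(1)}.\tag{23}$$

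*Case 2: the delta-ramp encoder with $\rho<W$.* Take $\phi=0$, $\nu=\rho$, and

$$\Theta_L(z)=\sin(\pi\rho z)\cos\big(b\sqrt{z^2-L^2}\big),\qquad0<b<\pi(W-\rho).$$

Let $\mathbf z_L$ be the zeros of the sine in $[-L,L]$. Here $U=\pi\rho|y|+b|\operatorname{Im}\sqrt{z^2-1}|$ and $U(0)=b$. By (23), $\mathcal E(\varepsilon)\ge\varepsilon^{2\delta+o(1)}$.

*Case 3: the integrate-and-fire encoder.* Fix any $p>0$ for which $R=R(p)<W$. On $[-1,1]$, put

$$\gamma(x)=\operatorname{arcsech}|x|,\qquad\nu(x)=(\rho-Dp\gamma(x))_+.$$

Let $\phi(0)=0$ and $\phi'=(\nu-\rho)\mathbf 1_{[-1,1]}$. Since $\rho x+\phi(x)$ is nondecreasing, (16) shows that the recorded times on $\mathcal A$ have profile $\nu$.

The function $\nu$ is continuous and nondecreasing on $[0,1]$, and it vanishes near $0$. The same is therefore true of

$$\vartheta(a)=\frac2\pi\int_0^{\pi/2}\nu(a\sin t)\,dt=\frac2\pi\int_0^a\frac{\nu(x)\,dx}{\sqrt{a^2-x^2}}.$$

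The substitution $x=\operatorname{sech}y$ gives $\vartheta(1)=R$. Let $k=\lfloor\sqrt L\rfloor$, choose $a_j\in[0,1]$ with $\vartheta(a_j)=jR/k$, and define

$$\Theta_L(z)=\prod_{j=1}^k\cos\Big(\frac{\pi R}k\sqrt{z^2-a_j^2L^2}\Big).$$

This is a real entire function of type $\pi R$, bounded by $1$ for real $|t|\ge L$. We have $|\operatorname{Im}\sqrt{z^2-a^2}|\ge|y|$, and $\log|\cos\zeta|=|\operatorname{Im}\zeta|+O(1)$ for $|\operatorname{Im}\zeta|\ge1$. Hence, off the real axis,

$$\frac1L\log|\Theta_L(Lz)|\to U(z)=\pi\int_0^1\big|\operatorname{Im}\sqrt{z^2-a^2}\big|\,d\vartheta(a).$$

These subharmonic functions are locally bounded above, so the convergence also holds in $L^1_{\rm loc}$.

For $0\le x\le1$, the number of zeros of $\Theta_L$ in $[0,xL]$, divided by $L$, tends to

$$\int_0^x\sqrt{x^2-a^2}\,d\vartheta(a)=\int_0^x\frac{a\,\vartheta(a)}{\sqrt{x^2-a^2}}\,da=\int_0^x\nu.$$

The last step uses Fubini's theorem and $\int_r^xa\,[(x^2-a^2)(a^2-r^2)]^{-1/2}da=\pi/2$. Thus the zeros in $[-L,L]$ have profile $\nu$. Similarly, since $\int_r^1(a^2-r^2)^{-1/2}da=\gamma(r)$,

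$$0<U(0)=\pi\int_0^1a\,d\vartheta(a)=\pi R-\int_{-1}^1\gamma\nu\,dx.$$

The value $\nu(x)$ attains the minimum in (15) at $a=\gamma(x)$. By the equality case of Proposition 1,

$$I(\phi)=\int_{-1}^1\psi(\gamma)\,dx-p\int_{-1}^1\gamma\nu\,dx=p\,U(0).$$

Therefore $\mathbb P(\mathcal A)\ge\varepsilon^{p(1+\delta)+o(1)}$, and (23) gives

$$\mathcal E(\varepsilon)\ge\varepsilon^{p(1+\delta)+2\delta+o(1)}.$$

Finally, let $\delta\to0$ in all three cases. In Case 3, let $p\downarrow p_*$ if $\rho>W$, and $p\downarrow0$ if $\rho\le W$. These lower bounds match the upper bounds of Appendices A and C and the trivial bound $\mathcal E(\varepsilon)\le\mathbb Ef(0)^2$. This completes the proofs of Theorems 2 and 3. ∎
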